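# On inertia, forgetting and permanent disagreement under optimal bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu and Chatterjee show that an optimal finite automaton in a changing world may ignore an unlimited run of mildly bad news. We ask how far such dependence on the past can go.

With two states of the world, positive persistence and informative full-support signals, every optimal automaton without superfluous memory eventually forgets its past. If it has $m$ memory states, some sequence of at most $m-1$ signals resets it with positive probability, and this length is best possible. For sufficiently patient agents, behaviour forgets at a rate bounded independently of $m$.

With three states of the world, forgetting can fail. For every $m\ge2$ and every discount factor, there is an open set of safe-or-risky problems in which the unique optimal automaton counts signals modulo $m$. A single signal then affects behaviour forever.

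Finally, we give one twelve-state Markov chain, which mixes completely in two periods, with the following property. For every strongly connected finite machine there are signals, actions, payoffs and a memory bound under which every optimal automaton of every sufficiently patient agent simulates that machine. A Bayesian in the same problem needs only the last two signals.

## 1 Introduction

This paper asks how long the past can influence an agent who makes the best use of a bounded memory. The setting is that of Basu and Chatterjee (2018[3]). A hidden state of the world follows a Markov chain, and in each period the agent sees a signal and takes an action. Her rule of behaviour is a finite automaton, possibly randomised, chosen to maximise discounted expected utility.

Basu and Chatterjee make two observations that pull in opposite directions. First, old signals lose their relevance when the world changes. Second, an optimal automaton can display *inertia*. In their example with two memory states, mildly bad news is ignored however often it arrives, and it takes worse news to move the agent. The strongest conceivable form of inertia would be an effect of the past that *no* later news can undo. We study when optimality permits this.

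Our first results concern two states of the world, the case of their example. There the strongest form of inertia is impossible once superfluous memory is removed. An optimal automaton may become permanently deaf to bad news or to good news, but it cannot do both. A run of extreme signals in one of the two directions therefore resets it (Proposition 1). If the agent is sufficiently patient, the influence of her past on her actions decays exponentially, at a rate that does not depend on the size of her memory (Proposition 2).

We then show that Proposition 1 is sharp in the length of the run and in the number of states of the world (Proposition 3). With three states, two signals and two actions, the unique optimal automaton can be a cyclic counter. Consider two agents with the same prior, preferences and automaton, who differ in their first signal and share every later one. They never again occupy the same memory state. If they have two memory states, they take opposite actions in every period after that first signal.

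That example is chosen after the discount factor, so one might expect patience to restore forgetting. Our last result shows that in general it does not (Proposition 4). We fix a twelve-state world in which the state today is independent of the state two periods ago. By choosing the signals, actions, payoffs and memory bound, we force every sufficiently patient agent to run any prescribed strongly connected finite machine on her entire history. She may, for instance, have to track the parity of the number of signals of some kind since the first period. Thus the bound on memory can itself be the reason that the remote past matters.

### 1.1 Related Literature

Learning with finite automata goes back to Hellman and Cover (1970[6]). Wilson (2014[15]) derives first-impression effects and polarisation from optimal bounded memory. Hu (2023[7]) shows that an agent may optimally stop responding after a nearly revealing signal, and the first part of our Proposition 3 is an analogue of this stubbornness. Leung (2020[10]) obtains persistent disagreement between approximately optimal agents who use different automata. In these papers the state is fixed, so early signals remain relevant to a Bayesian too. Our agents use the same exactly optimal automaton, in worlds where Bayesian beliefs forget exponentially fast (see Atar and Zeitouni (1997[2])).

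For changing worlds, the closest papers besides [3] are Monte and Said (2014[11]) and Chatterjee, Guryev and Hu (2022[4]). They identify two-state environments in which a small memory suffices, and they study constrained optima in particular classes of environments. Kutay, Eryilmaz and Shroff (2026[9]) bound the payoff lost to finite memory in general partially observed problems. We know of no earlier forgetting theorem for optimal automata of arbitrary size, and no earlier example of an optimal automaton that never forgets in a mixing world. A freely available clock is known to help a finite memory (Cover (1969[5])). Our agents must pay for their counters with memory states.

Several of our tools are borrowed. The first-order conditions are the modified multiself consistency of Piccione and Rubinstein (1997[13]) and Kocer (2010[8]). The division of beliefs into intervals is from [3] and [15]. Ananichev and Volkov (2004[1]) show that a monotone deterministic automaton that can be reset can be reset in $m-1$ steps. The content of our Proposition 1 is that optimality makes a reset possible. The backward coupling in Proposition 2 is in the style of Propp and Wilson (1996[14]). Proposition 4 draws on the idea, familiar from Paull and Unger (1959[12]), that a machine can save states by exploiting freedom in its output.

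### 1.2 Outline

Section 2 sets out the model and defines forgetting. Section 3 treats two states of the world. Section 4 constructs the counters, and Section 5 the example with patient agents. Section 6 concludes. All proofs are in the appendix.

## 2 Framework

There are finite sets $\Theta$ of states of the world, $X$ of signals and $A$ of actions. The state $\theta_0$ has prior $\pi^0$, and $(\theta_t)$ is a Markov chain with transition matrix $P$, unaffected by actions. At each date $t\ge1$ the agent sees a signal $x_t$ drawn from $f_{\theta_t}$. Her payoff at date $t$ is $u(a_t,\theta_t)$. An *environment* is a tuple $(\pi^0,P,f,u)$.

In a *safe-or-risky problem* there are two actions. The safe one pays $0$ and the risky one pays $E_\theta$.

### 2.1 Automata and optimality

An automaton $\tau=\langle\sigma,d,g_0\rangle$ on a set $M$ of $m$ memory states has a transition function $\sigma:M\times X\to\Delta(M)$, a decision function $d:M\to\Delta(A)$ and an initial distribution $g_0$. It generates $i_0\sim g_0$, $a_t\sim d(i_t)$ and $i_{t+1}\sim\sigma(i_t,x_{t+1})$. Given $\delta\in(0,1)$, it is *optimal* if it maximises
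$$V(\tau)=\mathbb E\sum_{t\ge0}(1-\delta)\delta^t u(a_t,\theta_t)$$
among all automata on $M$, including randomised ones.

**Definition 1** *An optimal automaton is minimal if every automaton with fewer memory states has a strictly lower value.*

Under any bound on memory, the best attainable value is attained by a minimal optimal automaton. A forgetting theorem needs some condition of this kind, since spare memory could be used to store anything.

Let $F_x$ be the diagonal matrix with entries $f_\theta(x)$. Let $n_i$ be the row vector with entries
$$n_i(\theta)=\sum_t(1-\delta)\delta^t\,\mathbb P(\theta_t=\theta,\ i_t=i).$$
Let $u_i$ and $V_i$ be the column vectors of current payoffs and continuation values in memory state $i$. The vectors $n_i$ and $V_i$ are the unique solutions of
$$n_j=(1-\delta)g_0(j)\pi^0+\delta\sum_{i,x}\sigma(i,x)(j)\,n_iPF_x, \tag{1}$$
$$V_i=(1-\delta)u_i+\delta\sum_{x,j}\sigma(i,x)(j)\,PF_xV_j. \tag{2}$$
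Moreover $V(\tau)=\sum_i n_iu_i=\sum_i g_0(i)\pi^0V_i$. Differentiating (2) gives $\partial V/\partial\sigma(i,x)(j)=\frac{\delta}{1-\delta}n_iPF_xV_j$. Every optimal automaton therefore satisfies the following conditions.

- **(C1)** If $\sigma(i,x)(j)>0$, then $j$ maximises $n_iPF_xV_k$ over $k$.
- **(C2)** If $d(i)(a)>0$, then $a$ maximises $\sum_\theta n_i(\theta)u(\cdot,\theta)$.
- **(C3)** If $g_0(j)>0$, then $j$ maximises $\pi^0V_k$ over $k$.

### 2.2 Forgetting

A *word* is a finite sequence of signals. Let $\sigma_w(i,j)$ be the probability of being in $j$ after reading the word $w$ from $i$. Let $d_w(i)\in\Delta(A)$ be the distribution of the action then taken.

**Definition 2** *A word $w$ is a reset word if there is a memory state $j$ with $\sigma_w(i,j)>0$ for every $i$. An automaton forgets if it has a reset word.*

Consider two copies of an automaton that start in different memory states and read the same signals. Each occurrence of a reset word shrinks the total variation distance between the distributions of their memory states by a fixed factor. When signals have full support, this distance tends to zero almost surely.

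## 3 Two states of the world and limits to inertia

Let $\Theta=\{0,1\}$, $P(1|0)=\epsilon$ and $P(0|1)=\Delta$. Throughout this section we assume
$$\epsilon,\Delta>0,\qquad \epsilon+\Delta<1,\qquad f_0\ne f_1,\qquad f_\theta(x)>0\ \text{ for all }\theta,x. \tag{3}$$
Let $X_h$ and $X_l$ be the sets of signals with the highest and the lowest likelihood ratio $f_0(x)/f_1(x)$.

**Proposition 1** *(Forgetting) Assume (3). For any actions, payoffs, prior and discount factor, every minimal optimal automaton with $m$ memory states has a reset word of length at most $m-1$. The word can be chosen to consist entirely of signals in $X_h$, or entirely of signals in $X_l$.*

The reason is a recency effect. Suppose the automaton had both an optimistic trap and a pessimistic trap. The first would require the best signal followed by the worst to leave the agent optimistic. The second would require the worst followed by the best to leave her pessimistic. In a changing world the later signal carries more weight, so these requirements conflict.

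Proposition 1 leaves open whether larger memories forget more and more slowly. For patient agents, the effect on behaviour is bounded uniformly.

**Proposition 2** *(Uniform rate) Assume (3). There are $\delta_0<1$, $c>0$ and an integer $L$, depending only on $P$ and $f$, with the following property. Let $\delta\ge\delta_0$, and take any prior and any payoffs under which no two actions have the same payoff vector. Then every minimal optimal automaton, of any size, satisfies*
$$\mathbb E\max_{i,j\in M}\big\|d_{x_1\cdots x_t}(i)-d_{x_1\cdots x_t}(j)\big\|_{TV}\le 2|A|(1-c)^{\lfloor t/L\rfloor}\qquad\text{for all }t.$$

## 4 Counters as optimal automata

Consider safe-or-risky problems with signals $X=\{l,h\}$, and let $M=\{0,\dots,m-1\}$. A *counter* starts in $0$, ignores $l$, and moves from $i$ to $i+1$ on $h$ when $i<m-1$. It takes the risky action in state $m-1$ only. On receiving $h$ in state $m-1$, the *saturating counter* stays there and the *cyclic counter* returns to $0$.

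**Proposition 3** *Fix $m\ge2$ and $\delta\in(0,1)$. Uniqueness below is up to relabelling memory states.*

1. *There is a non-empty open set of two-state environments satisfying (3) in which the saturating counter is the unique optimal $m$-state automaton.*
2. *There is a non-empty open set of three-state environments, with all transition and signal probabilities positive, in which the cyclic counter is the unique optimal $m$-state automaton.*

*In both cases the counter is minimal. Both sets contain environments in which the prior is uniform and, in each period, the state is redrawn uniformly with a small probability and otherwise stays unchanged.*

Part 1 shows that Proposition 1 is sharp. The shortest reset word of the saturating counter is $h^{m-1}$, and no run of bad news resets it. Once the agent takes the risky action she never abandons it.

Part 2 shows that Proposition 1 does not extend to three states of the world. Each signal permutes the states of the cyclic counter, so there is no reset word. Two agents who differ only in their first signal each take the risky action infinitely often, almost surely, but never at the same date. When $m=2$ they choose opposite actions at every date $t\ge1$.

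In the three-state example, $h$ is a rare event whose frequency may be low, medium or high. The risky action is profitable only when the frequency is medium. Over the horizon that matters, a Bayesian invests when she has seen exactly $m-1$ events, and counting that far uses all the memory. After one more event the agent wants to stay out for as long as possible. Her best way to do so is to start counting again.

## 5 Patient agents and permanent disagreement

A *machine* is a triple $(B,Y,\beta)$, where $B$ and $Y$ are finite sets of states and letters and $\beta:B\times Y\to B$. It is *strongly connected* if every state can be reached from every other.

We use one Markov chain for all machines. Let $\Theta=\{1,\dots,6\}\times\{\text{new},\text{old}\}$, and define $P^*$ as follows.

- From $(k,\text{new})$, move to $(k,\text{old})$ with probability $1/2$, and otherwise to a uniformly chosen new state.
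- From an old state, move to a uniformly chosen element of $\Theta$.

Every row of $(P^*)^2$ is uniform, so $\theta_{t+2}$ is independent of $\theta_t$.

**Proposition 4** *(Simulation) Let $(B,Y,\beta)$ be a strongly connected machine with $|B|\ge2$. There exist finite sets $X$ and $A$, full-support signal distributions $f$, payoffs $u$, an integer $m$, a number $\delta_0<1$, and deterministic functions $(\sigma^*,d^*)$ on $m$ memory states, such that:*

1. *For every prior and every $\delta\in[\delta_0,1)$, every optimal $m$-state automaton has transition and decision functions $(\sigma^*,d^*)$, up to relabelling. This holds throughout a neighbourhood of $(P^*,f,u)$.*
2. *The function $d^*$ is one-to-one, and there are onto maps $y:X\to Y$ and $b:M\to B$ with*
$$b(\sigma^*(i,x))=\beta(b(i),y(x)).$$
3. *Under $(P^*,f)$ the signals are i.i.d., and the Bayesian posterior at each date $t\ge2$ depends only on $(x_{t-1},x_t)$.*

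The agent's action therefore reveals the state that the machine reaches on her whole history.

Take $B=Y=\{0,1\}$ with addition modulo 2. There are only finitely many posteriors at dates $t\ge2$, so a small change in $u$ makes the Bayesian's best action unique at each of them. This gives the following.

**Corollary 5** *There are a twelve-state environment and a memory bound with the following property for all $\delta$ close enough to 1. Let two agents receive first signals with different labels $y(x_1)$, and identical signals afterwards. If they are Bayesians, they take the same action at every date $t\ge3$. If they use the same optimal automaton from the same initial state, they take different actions at every date $t\ge1$.*

In the construction, signals are points of a grid, and each state of the machine corresponds to a direction in the grid. An action names a line through the previous signal and a line through the current one, with directions related by $\beta$. A Bayesian remembers the points and can use any such pair of lines. It is much cheaper to remember only the lines. But then the direction remembered today determines the direction that must be used tomorrow. Twelve states suffice for every machine because the grid can be drawn in the plane, where squared distances to lines lie in a six-dimensional space of functions.

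## 6 Conclusions

For persistent two-state worlds, the inertia found by Basu and Chatterjee can be total in one direction, but a minimal optimal automaton can always be reset. One more state of the world is enough to make the effect of a signal permanent. With twelve states this can happen for arbitrarily patient agents in a fixed environment.

The two constructions have different limitations. The three-state environment depends on the discount factor. The twelve-state environment does not, but it uses many signals and actions, and a Bayesian is nearly indifferent between the actions on which the agents disagree. We have not determined the least number of states of the world for which, in a fixed environment, forgetting fails for all sufficiently patient agents.

## 7 Appendix

### 7.1 Proofs from Section 3

Put $\rho=1-\epsilon-\Delta\in(0,1)$ and $\bar\pi=\Delta/(\epsilon+\Delta)$. For a non-negative row vector $v$, write $|v|=v(0)+v(1)$. If $v\neq0$, call $v(0)/|v|$ its *belief*. The linear function $\chi(v)=v(0)-\bar\pi|v|$ satisfies $\chi(vP)=\rho\chi(v)$.

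If $v$ has belief $p$, let $T_x(p)$ be the belief of $vPF_x$. This posterior lies in $(0,1)$ and is strictly increasing both in $p$ and in the likelihood ratio of $x$. We write $T_h$ and $T_l$ for the maps given by signals in $X_h$ and $X_l$.

The following lemma is the categorisation result of [3], with the addition that minimality makes the beliefs distinct.

**Lemma 6** *In a minimal optimal automaton every $n_i$ is non-zero. Let $\mu_i$ be its belief. The states can be numbered so that $\mu_1<\dots<\mu_m$, and there are thresholds $0=p_1\le\dots\le p_{m+1}=1$ such that $\mu_i\in[p_i,p_{i+1}]$ and*
$$\sigma(i,x)(j)>0\ \Longrightarrow\ T_x(\mu_i)\in[p_j,p_{j+1}]. \tag{4}$$

**Proof** An unreached state could be deleted, so $n_i\ne0$.

Suppose $V_i=V_j$ with $i\ne j$. Redirect to $j$ all transitions into $i$, and the initial probability of $i$. The same vectors solve (2), so the value is unchanged and $i$ can be deleted. This contradicts minimality.

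Suppose $\mu_i=\mu_j$ with $i\ne j$. Fuse the two states into one, whose transitions and decisions are the averages of theirs with weights proportional to $|n_i|$ and $|n_j|$. Since $n_i$ and $n_j$ are proportional, (1) is solved by giving the fused state the vector $n_i+n_j$ and leaving the others unchanged. The value is again unchanged, a contradiction.

Let $C_j$ be the closed interval of beliefs $p$ at which $j$ maximises $(p,1-p)V_k$. By (1), (C1) and (C3), $n_j$ is a sum of vectors with beliefs in $C_j$. Hence $\mu_j\in C_j$. The affine functions $p\mapsto(p,1-p)V_j$ are distinct and all touch their upper envelope, so they have distinct slopes. Number the states by slope. The $C_j$ are then consecutive intervals covering $[0,1]$, and (4) is (C1). ■

By (4), a strictly lower posterior never leads to a higher memory state. In particular the automaton is *monotone*: if $i<i'$, every possible successor of $i$ on a signal $x$ is at most every possible successor of $i'$ on $x$.

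**Proof of Proposition 1 :** By (C3), we may replace $g_0$ by a point mass on a state $i_0$ in its support. The automaton remains minimal optimal and $\sigma$ is unchanged. Apply Lemma 6 to this automaton.

Call $i<m$ a *ceiling* if no signal in $X_h$ can move $i$ upwards. Call $j>1$ a *floor* if no signal in $X_l$ can move $j$ downwards.

Suppose there is no ceiling. Then some word of at most $m-1$ signals from $X_h$ leads from $1$ to $m$ with positive probability. By monotonicity it leads from every state to $m$ with positive probability, so it is a reset word. The case with no floor is symmetric. It remains to show that a ceiling $i$ and a floor $j$ cannot both exist. Suppose they do.

1. By (4), $T_h(\mu_i)\le p_{i+1}$ and $T_l(\mu_j)\ge p_j$. Any pair $(k,x)$ with $k\le i$, other than those with $k=i$ and $x\in X_h$, has posterior strictly below $T_h(\mu_i)$. Hence the set $\{1,\dots,i\}$ cannot be left. Likewise $U=\{j,\dots,m\}$ cannot be left. Both are proper subsets and all states are reached from $i_0$, so $i<i_0<j$. In particular $0<p_{i+1}\le p_j<1$.

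2. Summing (1) over $U$ gives $N=J+\delta NP$. Here $N=\sum_{k\in U}n_k$, and $J$ is the inflow from states below $j$. Thus $(1-\delta)|N|=|J|$ and $(1-\delta\rho)\chi(N)=\chi(J)$. The belief of $N$ is therefore the image of the belief of $J$ under
$$H(p)=\bar\pi+\frac{1-\delta}{1-\delta\rho}(p-\bar\pi).$$
The belief of $J$ is at most $T_h(p_j)$, and that of $N$ is at least $\mu_j$. So $\mu_j\le H(T_h(p_j))$. Combining this with step 1, and arguing symmetrically for $\{1,\dots,i\}$, we obtain
$$p_j\le T_l\big(H(T_h(p_j))\big),\qquad p_{i+1}\ge T_h\big(H(T_l(p_{i+1}))\big). \tag{5}$$

3. Pass to log-odds. A map $p\mapsto p'=\bar\pi+r(p-\bar\pi)$ with $0<r<1$ has derivative $rp(1-p)/(p'(1-p'))$ in these coordinates. This lies in $(0,1)$, because concavity gives $p'(1-p')\ge rp(1-p)+(1-r)\bar\pi(1-\bar\pi)$.

   Let $\phi$ be this map for $r=\rho$, and let $\psi=\phi\circ H$, both in log-odds. Then $T_h=\phi+\lambda_h$ and $T_l=\phi+\lambda_l$, where $\lambda_h>\lambda_l$ are the extreme log-likelihood ratios. Let $z'\le z$ be the log-odds of $p_{i+1}$ and $p_j$. By (5),
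$$z-z'\le\psi(\phi(z)+\lambda_h)-\psi(\phi(z')+\lambda_l)-(\lambda_h-\lambda_l)<\phi(z)-\phi(z')\le z-z'.$$

This is a contradiction. ■

**Proof of Proposition 2 :** We have $T_l(p)<p$ for $p\ge\bar\pi$, and $T_h(p)>p$ for $p\le\bar\pi$. We can therefore choose a small $\gamma>0$ and an integer $n$ such that
$$T_l(\bar\pi+\gamma)<\bar\pi<T_h(\bar\pi-\gamma),\qquad T_l^n(1)<\bar\pi<T_h^n(0).$$
Put
$$\alpha=(1-\rho)\gamma/2,\qquad \delta_0=1-\alpha,\qquad L=2n,\qquad c=\big(\alpha\min_{\theta,x}f_\theta(x)\big)^L.$$

*Step 1. If $p_j\ge\bar\pi$, some signal in $X_l$ moves $j$ downwards with probability at least $\alpha$.*

Suppose not, and let $U=\{j,\dots,m\}$. Then $j$ stays in $U$ with positive probability after a signal in $X_l$, so $T_l(\mu_j)\ge p_j\ge\bar\pi$. It follows that $\mu_j>\bar\pi+\gamma$. It also follows that $U$ can be left only from $j$, and only on signals in $X_l$.

Summing (1) over $U$ gives $N=J+\delta NP-O$. The inflow $J$ now includes any initial mass. The outflow $O$ satisfies $|O|\le\alpha|N|$ and $\chi(O)\ge0$. Hence $|J|=(1-\delta)|N|+|O|\le2\alpha|N|$, and
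$$(1-\rho)\gamma|N|<(1-\delta\rho)\chi(N)=\chi(J)-\chi(O)\le|J|\le2\alpha|N|.$$
This contradicts the definition of $\alpha$. Symmetrically, if $p_{i+1}\le\bar\pi$, some signal in $X_h$ moves $i$ upwards with probability at least $\alpha$.

Now condition on the whole path $(\theta_t)$. At each date, draw $\Phi_t(i)\sim\sigma(i,x_t)$ for every $i$. The random maps $\Phi_t:M\to M$ are independent across dates, and they are non-decreasing by monotonicity. For $2\le k\le m$, *cut $k$* is the division of $M$ into $\{i<k\}$ and $\{i\ge k\}$.

*Step 2. For each cut $k$, a block of $L$ consecutive maps sends all of $M$ to one side of the cut with probability at least $c$.*

Suppose $p_k\ge\bar\pi$; the other case is symmetric. Follow the trajectory that starts the block in state $m$. Call a step *good* if its signal lies in $X_l$ and, in case the current state is at least $k$, the state falls. By Step 1, all $L$ steps are good with probability at least $c$.

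A good step from a state below $k$ stays below $k$, since the posterior is at most $T_l(p_k)<p_k$. So if all steps are good and the trajectory does not end below $k$, it has the form $j_0>j_1>\dots>j_{2n}\ge k$. Then Lemma 6 gives
$$\mu_{j_{r+2}}\le p_{j_{r+1}}\le T_l(\mu_{j_r}).$$
Hence $\mu_{j_{2n}}\le T_l^n(1)<\bar\pi\le p_k$, which is impossible. The trajectory therefore ends below $k$, and by monotonicity so do all others.

*Step 3. Conclusion.*

Fix a cut $k$ at date $t$, and take successive preimages of $\{i\ge k\}$, one block at a time, going backwards. Each preimage is an upper set that depends only on the blocks already used. If it is $\emptyset$ or $M$, it remains so. Otherwise it defines a cut, and by Step 2 the next preimage is $\emptyset$ or $M$ with conditional probability at least $c$. Thus cut $k$ splits the image of $\Phi_t\circ\dots\circ\Phi_1$ with probability at most $(1-c)^{\lfloor t/L\rfloor}$.

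There are at most $|A|-1$ beliefs at which the best action is not unique. By (C2), $d(k-1)\ne d(k)$ only if $[\mu_{k-1},\mu_k]$ contains one of them. Fewer than $2|A|$ cuts have this property. If none of these cuts splits the image, all starting states lead to the same distribution of actions. A union bound completes the proof. ■

### 7.2 Proofs from Section 4

Let $\tau^*$ be either counter and put $K=2m-2$. A *row* of an automaton is one of the distributions $g_0$, $\sigma(i,x)$ or $d(i)$. Let $D(\tau)$ be the largest probability with which a row of $\tau$ departs from the choice of $\tau^*$, minimised over relabellings.

Let $R_\tau(w)$ be the probability of the risky action after the word $w$, and put $e(w)=|R_\tau(w)-R_{\tau^*}(w)|$. Reading $w$ and then acting takes $|w|+2$ draws from rows, so
$$e(w)\le(|w|+2)D(\tau). \tag{6}$$
The converse bound is a quantitative form of the Myhill–Nerode argument.

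**Lemma 7** *There is $c_1>0$, depending only on $m$, such that every $m$-state automaton satisfies $\max_{|w|\le K}e(w)\ge c_1D(\tau)$.*

**Proof** Assign a test word to each possible wrong choice.

- For a wrong initial state $j$, use $h^{m-1-j}$.
- For a wrong decision in state $i$, use $h^i$.
- For a transition from $i$ on $x$ to $j$ instead of $i'$, use $h^i\,x\,h^{m-1-\max(j,i')}$.

Each test word has length at most $K$. A run on it that makes the given wrong choice once, at the indicated place, and otherwise follows $\tau^*$, ends with the wrong action.

If $D(\tau)\le1/2$, use a labelling that attains $D(\tau)$. Some wrong choice has probability at least $D(\tau)/m$, and every correct choice has probability at least $1/2$. The corresponding test word has $e(w)\ge2^{-K-1}D(\tau)/m$.

The automata with $D(\tau)\ge1/2$ form a compact set. It is therefore enough to show that $D(\tau)=0$ whenever $e$ vanishes on all words of length at most $K$.

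For $0\le k\le m-1$, let $M_k$ be the set of states reached with positive probability after $h^k$. From a state in $M_k$, the first risky action along a run of $h$ surely occurs after exactly $m-1-k$ signals. The $m$ sets $M_k$ are thus disjoint and non-empty, so they are singletons. Label them by $k$. The initial state, the decisions, and the $h$-transitions from states below $m-1$ now agree with $\tau^*$. A wrong choice in any remaining row would be detected by its test word. Hence $D(\tau)=0$. ■

**Proof of Proposition 3 :** We begin with $P=I$, a uniform prior and $f_\theta(h)=\eta\lambda_\theta$, where $\eta>0$ is small. Take
$$\lambda=(2,1),\quad E=(4\cdot2^{1-m},\,-3)\qquad\text{for part 1,}$$
$$\lambda=(4,2,1),\quad E=(-8\cdot4^{1-m},\ 18\cdot2^{1-m},\,-9)\qquad\text{for part 2.}$$
Put $s_k=\sum_\theta E_\theta\lambda_\theta^k$ and $z=2^{k-m+1}$. Then $s_k=4z-3$ in part 1, and $s_k=(4z-3)(3-2z)$ in part 2. In both cases, for $k\le K$, the number $s_k$ is positive if $\tau^*$ takes the risky action after $k$ occurrences of $h$, and negative otherwise.

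For a word $w$ of length $t$, let $G(w)=\mathbb E[E_{\theta_t}\mathbf 1\{x_1\cdots x_t=w\}]$. Then
$$V(\tau^*)-V(\tau)=\sum_w(1-\delta)\delta^{|w|}\big(R_{\tau^*}(w)-R_\tau(w)\big)G(w). \tag{7}$$
If $w$ contains $k$ occurrences of $h$, we have
$$G(w)=|\Theta|^{-1}\sum_\theta E_\theta(\eta\lambda_\theta)^k(1-\eta\lambda_\theta)^{t-k}.$$
Split the sum (7) into three parts. All constants below depend only on $m$ and $\delta$.

1. *Words with $k\le K$ and $t\le\eta^{-1/2}$.* Here $G(w)=|\Theta|^{-1}\eta^k(s_k+O(\eta^{1/2}))$. For small $\eta$, every such term of (7) is non-negative. By Lemma 7, one of them is at least $c_2\eta^KD(\tau)$, where $c_2>0$.

2. *Words with $k>K$.* In each state of the world, those of length $t$ have total probability at most $(4\eta t)^{K+1}$. By (6), their contribution is $O(\eta^{K+1})D(\tau)$ in absolute value.

3. *The remaining words.* These have $t>\eta^{-1/2}$. By (6), their contribution is at most a constant times $D(\tau)\sum_{t>\eta^{-1/2}}(t+2)\delta^t$ in absolute value. This too is $O(\eta^{K+1})D(\tau)$.

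Fix $\eta$ small enough. We obtain $c_3>0$ such that $V(\tau^*)-V(\tau)\ge c_3D(\tau)$ for all $\tau$.

Now perturb the environment, changing $G$ to $G'$. By (6), the right side of (7) changes by at most
$$D(\tau)\sum_t(t+2)\delta^t\sum_{|w|=t}|G'(w)-G(w)|.$$
The inner sums are uniformly bounded, and each tends to zero with the perturbation. By dominated convergence, $V(\tau^*)-V(\tau)\ge c_3D(\tau)/2$ throughout a neighbourhood of the original environment. The counter is the unique optimum there.

This neighbourhood contains the environments in which the state is redrawn uniformly with a small positive probability. Intersecting it with the strictly positive environments (satisfying (3) in part 1) gives the required open sets. Finally, a smaller automaton padded with unreachable states has $D(\tau)>0$, so the counter is minimal. ■

### 7.3 Proofs from Section 5

**Signals and actions.** A *type* is a pair $(b,y)$ with $b\in\beta(B,y)$. Draw an arc from each type $(b,y)$ to $(\beta(b,y'),y')$ for every $y'\in Y$. The resulting graph is strongly connected and has out-degree $|Y|$. Let $N$ be its number of arcs, and put $q=4N^2+1$ and $R=q^{|B|-1}$.

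Let $X=Y\times\{1,\dots,q\}^B$, and let $y(x)$ be the first component of $x$. A *line* of type $(b,y)$ is a set of $q$ signals that have label $y$ and differ only in coordinate $b$. We call $b$ its *direction*. There are $R$ lines of each type, and two distinct lines share at most one signal.

An action is a pair of lines $(\ell,\ell')$ with an arc from the type of $\ell$ to the type of $\ell'$. For fixed $\ell$, the lines $\ell'$ with $(\ell,\ell')\in A$ partition $X$. Put $m=|A|=NR^2$.

**The automaton.** Let $M=A$, and let $d^*$ be the identity. Define
$$\sigma^*((\ell,\ell'),x)=(\ell',\ell''),$$
where $\ell''$ is the unique line containing $x$ with $(\ell',\ell'')\in A$. Let $b(\ell,\ell')$ be the direction of $\ell'$. Part 2 of Proposition 4 holds by construction.

**Signal distributions.** Map $X$ to the plane by $\iota(y,z)=o_y+\sum_bz_be_b$, where $o_y,e_b\in\mathbb R^2$. Choose these vectors so that, for each line $\ell$, the straight line through $\iota(\ell)$ contains $\iota(x)$ only if $x\in\ell$. A generic choice works. Indeed, if $\ell$ has direction $b$, $x'\in\ell$ and $x\notin\ell$, then $\det(e_b,\iota(x)-\iota(x'))$ is a non-zero polynomial in the chosen vectors.

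Let $S_\ell(x)$ be the squared distance from $\iota(x)$ to this straight line. It is a quadratic polynomial in $\iota(x)$, and it vanishes exactly when $x\in\ell$.

Let $w_1,\dots,w_5$ be the five non-constant monomials of degree at most two in $\iota(x)$, each centred to have mean zero on $X$. Put $w_6=-(w_1+\dots+w_5)$ and $\psi_k=1+\xi w_k$, with $\xi>0$ so small that every $\psi_k$ is positive. Each $\psi_k$ has mean one, $\sum_k\psi_k=6$, and the span of the $\psi_k$ contains every $S_\ell$. Define
$$f_{(k,\text{new})}(x)=\psi_k(x)/|X|,\qquad f_{(k,\text{old})}(x)=1/|X|.$$

Whatever the past, each new state has probability $1/12$ at the next date. Hence the next signal is uniform and independent of the past. Condition on everything up to date $t-2$, including $\theta_{t-2}$, and on $x_{t-1}$ and $x_t$. Bayes' rule gives
$$\mathbb P(\theta_t=(k,\text{new})\mid\cdot)=\frac{\psi_k(x_t)}{12},\qquad \mathbb P(\theta_t=(k,\text{old})\mid\cdot)=\frac{\psi_k(x_{t-1})+1}{24}.$$
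This proves part 3.

**Payoffs.** The functions $\psi_k+1$ have the same span as the $\psi_k$. We can therefore choose $u$ so that, under the same conditioning,
$$\mathbb E\big[u((\ell,\ell'),\theta_t)\mid\cdot\big]=-S_\ell(x_{t-1})-S_{\ell'}(x_t). \tag{8}$$
Call $S_\ell(x_{t-1})+S_{\ell'}(x_t)$ the *loss* of the action $(\ell,\ell')$ at date $t$. For any automaton, the expected payoff at a date $t\ge2$ is minus the expected loss. Under $(\sigma^*,d^*)$ the loss is zero at all dates $t\ge2$, from any starting point.

Since signals are i.i.d., the memory state of any automaton is itself a Markov chain.

**Lemma 8** *Suppose the memory chain of an $m$-state automaton has a stationary distribution $\nu$ under which the expected loss is zero. Then $\nu$ has full support, and $(\sigma,d)=(\sigma^*,d^*)$ up to relabelling.*

**Proof** Let $I$ be the support of $\nu$. The set $I$ cannot be left. For $j\in I$, let $K_j\ne\emptyset$ be the set of signals on which $j$ can be entered from $I$. Zero loss implies:
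$$\text{if } j\in I,\ \sigma(j,x)(k)>0\text{ and }d(k)(\ell,\ell')>0,\text{ then } K_j\subseteq\ell\text{ and }x\in K_k\subseteq\ell'. \tag{9}$$

For each $k\in I$, fix an action $a(k)$ in the support of $d(k)$. Call $j\in I$ *coarse* if $|K_j|\ge2$. In that case $K_j$ lies in exactly one line, which we call the line of $j$. Let $\mathcal G$ be the set of lines of coarse states, and let $g_\omega$ be the fraction of lines of type $\omega$ that belong to $\mathcal G$.

1. *Some type has $g_\omega\ge1/(2N)$.* If $k\in I$ is not coarse, being in $k$ determines the current signal and confines the previous one to a line. So $\nu(k)\le q/|X|^2\le1/(qR^2)$. Such states have total probability at most $N/q\le1/2$. The coarse states with a given line have total probability at most $q/|X|\le1/R$. Hence $\sum_\omega g_\omega\ge1/2$, and there are at most $N$ types.

2. *Counting states.* Let $\ell\in\mathcal G$ and $(\ell,\ell')\in A$, and take a coarse state $j$ with line $\ell$. By (9), every successor $k$ of $j$ on a signal $x\in\ell'$ has $a(k)=(\ell,\ell')$. If $\ell'\notin\mathcal G$, none of these successors is coarse, so there are at least $q$ of them. Since $|I|\le NR^2$,
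$$N\ge\sum_{\omega\to\omega'}g_\omega\big(1+(q-1)(1-g_{\omega'})\big). \tag{10}$$

3. *Every line is in $\mathcal G$.* If $g_\omega\ge1/(2N)$ and $\omega\to\omega'$, then (10) gives $1-g_{\omega'}\le2N^2/(q-1)=1/2$. By step 1 and strong connectivity, $g_\omega\ge1/2$ for all $\omega$. Each type has $|Y|$ outgoing arcs and at least one incoming arc, so (10) now gives
$$N\ge N+\Big(\frac{q-1}{2}-|Y|\Big)\sum_\omega(1-g_\omega).$$
The coefficient is positive. Hence every $g_\omega$ equals $1$.

By step 2, every action is now $a(k)$ for some $k\in I$. As $|A|=m$, we have $I=M$ and $a$ is a bijection. The state $k$ with $a(k)=(\ell,\ell')$ is entered on every $x\in\ell'$ from a coarse state with line $\ell$. Thus $K_k=\ell'$. By (9), its only possible action is $(\ell,\ell')$, and its only possible successor on each signal is the one prescribed by $\sigma^*$. ■

**Proof of Proposition 4 :** Only part 1 remains.

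By Lemma 8, every stationary distribution of the memory chain of $\sigma^*$ has full support, so this chain is irreducible. Let $Q^*$ be the joint chain on $\Theta\times M$. The distribution of $(\theta_t,i_t)$ is determined by that of $i_{t-2}$, so $Q^*$ has a unique stationary distribution.

Suppose part 1 fails. Then there are discount factors $\delta_r\to1$, environments with $(P_r,f_r,u_r)\to(P^*,f,u)$ and arbitrary priors, and optimal automata $\tau_r$ whose functions $(\sigma_r,d_r)$ are not relabellings of $(\sigma^*,d^*)$.

*Step 1. The limit automaton.* Pass to a subsequence along which $\tau_r$ and its vectors $(n_i)$ converge. By (1), the limit of $(n_i)$ is a stationary distribution of the limiting joint chain. By (8), the value of $\tau_r$ converges to minus the expected loss under this distribution.

The same argument shows that the value of $(\sigma^*,d^*)$, with any initial state, converges to zero. Since $\tau_r$ is optimal, the limiting loss is zero. By Lemma 8, after relabelling, $(\sigma_r,d_r)\to(\sigma^*,d^*)$. The vectors $(n_i)$ converge to the stationary distribution of $Q^*$.

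*Step 2. Relative values.* Let $Q_r$ be the joint chain of $\tau_r$. Let $v_r$ be its vector of continuation values divided by $1-\delta_r$, less a constant chosen so that $v_r$ vanishes at a fixed pair $(\theta,i)$. By (2), there is a scalar $\kappa_r$ such that $\kappa_r\mathbf 1+(I-\delta_rQ_r)v_r$ is the vector of current payoffs.

Because $Q^*$ has a unique stationary distribution, the linear map $(\kappa,v)\mapsto\kappa\mathbf 1+(I-Q^*)v$ is invertible when $v$ is normalised in this way. Hence $v_r$ converges to the normalised solution $v$ of the limiting equation. Under $(\sigma^*,d^*)$, expected payoffs vanish from date 2 onwards. So, up to a constant, $v(\theta,i)$ is the expected sum of the payoffs at dates 0 and 1, starting from $(\theta,i)$.

*Step 3. Strict incentives.* Fix $i=(\ell,\ell')$ and a signal $x$. By Steps 1 and 2, the objective in (C1) converges, after an increasing affine rescaling, to the following function of $j$. Run $(\sigma^*,d^*)$ in its stationary regime, and condition on $i_{t-1}=i$ and $x_t=x$. Place the agent in $j$ at date $t$, and take the expected sum of her payoffs at dates $t$ and $t+1$.

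By (8), this is minus the expected sum of two losses. It equals zero when $j=\sigma^*(i,x)$. Under the conditioning, $x_{t-1}$ has support $\ell'$. So for $j=(\ell_1,\ell_2)$, the expected loss at date $t$ is zero only if $\ell_1=\ell'$ and $x\in\ell_2$, that is, only if $j=\sigma^*(i,x)$. The limiting objective thus has the unique maximiser $\sigma^*(i,x)$.

Similarly, given $i_t=(\ell,\ell')$, the signals $x_{t-1}$ and $x_t$ have supports $\ell$ and $\ell'$. The limiting objective in (C2) thus has the unique maximiser $(\ell,\ell')$.

These finitely many strict inequalities also hold for all large $r$. Conditions (C1) and (C2) then force $(\sigma_r,d_r)=(\sigma^*,d^*)$, contrary to the choice of $\tau_r$. ■
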